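# Packing Without a Clock: A Tight $\ln^3 n/\epsilon^4$ Bound for Self-Stabilizing Agents with Imprecise Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Awerbuch and Khandekar showed that a packing linear program can be solved by anonymous agents, one per variable, that see only the loads of their own constraints. The agents start from any feasible point, stay feasible, and share no clock. With $n$ variables, and with the width and the number of constraints between $n$ and $\mathrm{poly}(n)$, their bound for a $(1+\epsilon)$-approximation is $\tilde O(\ln^4 n/\epsilon^5)$ rounds. Later solvers reduced the dependence on $\epsilon$ as far as $1/\epsilon$, but they are synchronous.

We determine how far the clock-free bound can be improved when relative speeds are arbitrary and the agents must tolerate adversarial errors of $n^{-1/20}$ in the loads they read. For small $\epsilon\ge n^{-1/101}$ and large $n$, *every* algorithm with these properties needs
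$$\Omega(\ln^3 n/\epsilon^4)$$
rounds. This holds even with randomization and unbounded memory, and already for capacitated weighted fractional matching. We assume nothing about the form of the update rule.

The bound is tight up to a constant factor. A stateless variant of the Awerbuch–Khandekar rule attains it, and their original rule comes within a factor $O(\ln(1/\epsilon))$.

**Keywords:** distributed and stateless algorithms, self-stabilization, asynchrony, lower bounds, linear programming

## 1. INTRODUCTION

Agents that share resources often learn about each other only through the congestion they cause. Awerbuch and Khandekar [4] showed that this is enough to solve packing LPs in polylogarithmic time, with no initialization and no synchronization. Their convergence time is much larger than that of the best coordinated solvers.

In this paper, we show that most of this difference is unavoidable once the congestion is measured with a tiny error.

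### 1.1 The model

**Distributed packing.** We use the normal form of [4]:
$$\max\{\mathbb 1\cdot x \mid Ax\le \mathbb 1,\ x\ge 0\}. \tag{1}$$
The matrix $A$ has at most $m$ rows and at most $n$ columns. No column is zero, and the non-zero entries lie in $[1,W]$. We call $A_ix$ the *load* of row $i$, and we write OPT for the optimum.

Agent $j$ controls $x_j$. It knows $n,m,W$, the accuracy $\epsilon$, and an error bound $\eta$. It also knows the list of non-zero entries of its column, in an order fixed by the instance. Neither agents nor rows have names.

**Agents.** The *state* of an agent consists of $x_j\ge0$ and an arbitrary memory. When activated, the agent receives a *reading* $r_i$ with $|r_i-A_ix|\le\eta$ for each row in its list. It then draws a new state from a distribution that depends only on its list, its state and its readings. An algorithm is *stateless* if it uses no memory.

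**Schedules.** In each step, an adversary chooses a set of agents and their readings, and these agents update simultaneously. Time is measured by the slowest agent: a *round* ends as soon as every agent has been activated since the previous round ended. A fast agent may move many times in one round.

**DEFINITION 1.1.** An algorithm *converges in $T$ rounds* if the following hold for every instance, every choice of initial states with $Ax\le\mathbb 1$, and every adversary.

- *Safety.* With probability 1, $Ax\le \mathbb 1$ at all times.
- *Progress.* The probability that $T$ rounds are completed before $x$ is first $(1+\epsilon)$-approximate is at most $1/2$.

Arbitrary starts, safety and asynchrony are all features advertised in [4]. The reading error is our addition. It prevents agents from passing messages in the low-order digits of a real number. We prove below that the algorithm of [4] tolerates it.

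### 1.2 Existing work

| Arbitrary start | No clock | Reference | Rounds or iterations |
|---|---|---|---|
| no | no | [13, 5] | $\mathrm{polylog}(n)/\epsilon^{4}$ |
| no | no | [14, 8] | $\mathrm{polylog}(n)/\epsilon^{2}$ |
| no | no | [7] (parallel) | $O(\ln^2 n/\epsilon)$ |
| yes | no | [1] | $O(\ln^2 n/\epsilon^3)$ |
| yes | yes | [4] | $\tilde O(\ln^4 n/\epsilon^5)$ |
| yes | yes | this paper, with reading errors | $\Theta(\ln^3 n/\epsilon^4)$ |

**Figure 1: Bounds for packing LPs in the parameter range of Corollary 2.3.**

**Algorithms.** Solving LPs from local information goes back to Papadimitriou and Yannakakis [16], and polylogarithmic solvers to Luby and Nisan [13]. Allen-Zhu and Orecchia [1] broke the $\epsilon^{-4}$ barrier with a self-stabilizing algorithm, and they point out that their proof needs a global clock. A small change to that algorithm gives $\epsilon^{-2}$ [8]. Diakonikolas and Kornowski [7] recently reached $1/\epsilon$ in the parallel model. Marašević, Stein and Zussman [15] extended the stateless approach to fair packing, again with an $\epsilon^{-5}$ bound.

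**Lower bounds.** The algorithm-independent bounds that we know of are at most nearly linear in $1/\epsilon$. They include the locality bounds of [12], the $\Omega(\ln n/\epsilon)$ bound for integer programs in [6], and the bound of $\Omega(\ln(1/\epsilon)/\epsilon)$ matrix-vector products for deterministic algorithms in [7]. For asynchronous dynamics with little or no memory, [11, 9] derive non-convergence from the existence of several stable states. Self-stabilizing allocation with noisy feedback is studied in synchronous rounds in [10].

Two of our ingredients have precedents. Filling an instance with copies of an anonymous agent is a classical device [2]. The pigeonhole step in Lemma 3.5 resembles an argument of Arun, Alizadeh and Balakrishnan [3], who show that certain congestion controllers must produce nearly equal delays at very different rates.

## 2. OUR RESULTS AND TECHNIQUES

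**Main result.**

**THEOREM 2.1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $N=\min\{n,m,W\}\ge2$, and suppose that*
$$\epsilon\le\epsilon_0,\qquad \epsilon^{-2}\ln W\le N^{1/50},\qquad \eta\ge N^{-1/20}.$$
*Then no algorithm converges in fewer than*
$$c\cdot\frac{\ln^2W\cdot\ln N}{\epsilon^4}$$
*rounds. This holds even if the algorithm need only handle weighted fractional matching LPs with edge capacities.*

We have not optimized the exponents $1/50$ and $1/20$.

For the matching upper bound, we keep the parameters of [4]:
$$\mu=\frac1\epsilon\ln\frac{mW}{\epsilon},\qquad \alpha=\frac\epsilon4,\qquad \beta=\frac{\alpha}{10\mu}.$$

> When agent $j$ is activated with readings $r_i$:
> 1. Let $\tilde g_j=\sum_iA_{ij}\,e^{\mu(r_i-1)}$ and $z_j=x_j+1/(n\max_iA_{ij})$.
> 2. If $\tilde g_j\le1-\alpha$, add $\frac{1-\tilde g_j}{10\mu}\,z_j$ to $x_j$.
> 3. If $\tilde g_j\ge1+\alpha$, multiply $x_j$ by $1-\beta$.

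**Figure 2: A stateless algorithm for (1).**

The *original rule* of [4] differs only in step 2, where it sets $x_j$ to $\max\{(1+\beta)x_j,\ \beta/(nW)\}$. Steps proportional to the gradient come from [1].

**THEOREM 2.2.** *Let $n\ge2$, $\epsilon\le1/10$ and $\eta\le\epsilon/(16\mu)$. From any feasible start and against any adversary, the algorithm in Figure 2 stays feasible. It satisfies $\mathbb 1\cdot x\ge(1-32\epsilon)\mathrm{OPT}$ at all times after*
$$O\!\left(\frac{\ln^2(mW/\epsilon)\cdot\ln n}{\epsilon^4}\right)$$
*rounds. The same holds for the original rule, with $\ln n$ replaced by $\ln(nW\mu)\ln(1/\epsilon)$.*

Applying Theorem 2.2 with accuracy $\epsilon/64$ gives the following.

**COROLLARY 2.3.** *Fix $C\ge1$, and let $n\ge2$ and $m,W\in[n,n^C]$. Suppose that $\epsilon\le\epsilon_0$, that $\epsilon^{-2}\ln W\le n^{1/50}$, and that $n^{-1/20}\le\eta\le c'\epsilon^2/\ln n$ for a small constant $c'=c'(C)$. Then the optimal convergence time is $\Theta(\ln^3n/\epsilon^4)$. The original rule is optimal up to a factor $O(\ln(1/\epsilon))$.*

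In this range, memory and randomness are therefore worth at most a constant factor.

**Intuition.** The lower bound has three parts.

First, any correct algorithm treats loads as prices. It must separate about $\ln W/\epsilon$ different weights using loads in a band of width $O(\epsilon)$. So somewhere in this band, a load change of $\Delta\approx\epsilon^2/\ln W$ turns a growing variable into a shrinking one.

Second, at such a load a small variable can grow only by about a factor $1+O(\Delta)$ per activation, on average. Otherwise many copies of it, moving together, would overshoot by more than $\Delta$. We use this overshoot to drive a cycle that stays away from the optimum. Hence a small variable needs about $\ln N/\Delta$ activations to become noticeable.

Third, the adversary can erase this progress. It briefly raises the loads by $\Delta$ and lets the small variables run until they have shrunk again. The adversary has no variables of its own, so it must make the algorithm produce this fluctuation. We build an instance in which it can do so $\Omega(1/\Delta)$ times. The total delay is $\Omega(\ln N/\Delta^2)$.

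**Organization.** Section 3 proves Theorem 2.1, with the three parts in Sections 3.2, 3.4 and 3.5. Section 4 proves Theorem 2.2. Section 5 lists open questions.

## 3. PROOF OF THEOREM 2.1

Set
$$H=\lfloor N^{1/16}\rfloor,\qquad h=1/H,\qquad u=h^3,\qquad \tau=h^{13},$$
$$\kappa=100\epsilon,\qquad K=\Big\lfloor\frac{\ln W}{2\kappa}\Big\rfloor,\qquad \Delta=\frac{60\epsilon}K,$$
$$M=\Big\lfloor\frac1{100\Delta}\Big\rfloor,\qquad E=\Big\lfloor\frac M{14}\Big\rfloor,\qquad L=\Big\lfloor\frac{\ln H}{12\Delta}\Big\rfloor,\qquad T=EL.$$
We take $\epsilon_0$ sufficiently small, which forces $H$, $K$ and $M$ to be large. The hypotheses then give
$$\eta\ge5h,\qquad h^{1/3}\le\Delta\le\epsilon,\qquad T\le H,\qquad T=\Theta(\ln^2W\ln N/\epsilon^4).$$

Assume for contradiction that some algorithm converges in $T$ rounds. We may assume that it never sets $x_j$ above $1/\max_iA_{ij}$. Indeed, by safety, truncating at this value changes no execution from a feasible start.

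### 3.1 Preliminaries

**Instances.** Our instances are multigraphs with at most $H^{15}$ edges and no isolated vertices. Each vertex is a row. Each edge is an agent, and it also has a private row.

An edge has a *grade* $k\in\{0,\dots,K\}$ and a *weight* $q_k=e^{\kappa k}$. Its entries are $q_K/q_k$ in its two endpoint rows and $q_K/(q_ku)$ in its private row. Its *size* is $w=(q_K/q_k)x$.

In these terms, each size is at most $u$, and the load of a vertex is the total size of its edges. Up to a fixed factor, the objective is the sum of weight times size. We call this sum the *value* and measure OPT in the same units. There are at most $3H^{15}\le N$ rows, and all non-zero entries lie between $1$ and $H^3\sqrt W\le W$.

The *prism* over a graph $G$ consists of two copies of $G$. A *rung at $v$* is an edge joining the two copies of the vertex $v$. We always treat the two copies alike.

**Profiles.** A *level* is a multiple of $h$ in $[0,1]$. Let $r=(\theta,\theta')$ be a pair of levels. To activate an edge *at $r$* is to give it these readings for its endpoints and the exact reading for its private row. To *run* it at $r$ is to do this repeatedly while no other edge moves. "At $\theta$" means at $(\theta,\theta)$.

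A *profile* is a probability distribution over states of size at most $u$. Its *mass* is the expected size. For a fixed grade, activation at $r$ is a deterministic map on profiles. Iterating it gives an *orbit*, and the *peak* of the orbit is the limit superior of its masses.

- A grade *rises* at $r$ if every orbit at $r$ has peak above $u/2$.
- A grade *falls* at $r$ if every orbit at $r$ has peak below $\tau$.
- A grade *survives* at $r$ if it does not fall there. In particular, rising implies surviving.

A profile is *parked* at $r$ if its mass is within $\tau^2$ of the peak of its orbit. To *park* an edge is to run it, for at least one step, until its profile is parked. This takes finitely many steps, since the peak is a limit point of the masses and is constant along the orbit. Parking an edge again at the same pair is called *refreshing* it. Any number of refreshes changes its mass by at most $2\tau^2$.

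The definitions give the following facts at any pair $r$.

- If the grade rises, every parked profile has mass above $u/3$. If it does not rise, some parked profile has mass below $2u/3$.
- If the grade survives, some parked profile has mass above $\tau/2$.
- If the grade falls, some parked profile has mass below $\tau$. Moreover, any edge can be *lowered*, that is, run for at least one step until its mass is below $\tau$.

**Scripts.** A *script* consists of an initial profile for each edge and a list of at most $H^{17}$ instructions. An instruction either runs one edge at a given pair for a given number of steps, or activates a given set of edges simultaneously, once, at a given pair. Parking and lowering are valid instructions, because their lengths depend only on profiles.

The *checkpoints* of a script are its start and the ends of its instructions. The *mean loads* and the *mean value* at a checkpoint are computed from the masses.

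**LEMMA 3.1.** *No script has all of the following properties.*

1. *The mean loads are at most $1-h/2$ initially, and at most $2$ at every checkpoint.*
2. *Every prescribed endpoint reading is within $4h$ of $\min\{1,\text{mean load}\}$ at the preceding checkpoint.*
3. *The script completes $T$ rounds.*
4. *OPT is at least a tenth of the largest weight in the instance, and the mean value is at most $(1-2\epsilon)\mathrm{OPT}$ at every checkpoint.*

PROOF. Draw the initial states independently and follow the script, ignoring for now whether its readings are legal. Each edge then evolves independently of the others.

At a checkpoint, a vertex load is a sum of independent variables in $[0,u]$ with mean at most $2$. The value divided by OPT is a sum of independent variables in $[0,10u]$ with mean at most $1$. By Bernstein's inequality, each such sum deviates from its mean by more than $h/2$ with probability $e^{-\Omega(h^2/u)}=e^{-\Omega(H)}$. There are $\mathrm{poly}(H)$ sums, so with probability at least $3/4$ none of them deviates.

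On this event the start is feasible. Strictly between two checkpoints only one edge has moved, so the loads have changed by at most $u$ and the value by at most $10u\cdot\mathrm{OPT}$.

All readings are legal, by induction on the steps. If they have been legal so far, then the true loads are at most $1$ by safety. Each true load is therefore within $h$ of $\min\{1,\text{mean load}\}$, and the next readings err by at most $5h\le\eta$.

The value never exceeds $(1-2\epsilon+h)\mathrm{OPT}<\mathrm{OPT}/(1+\epsilon)$. Consider the adversary that follows the script, switching to exact readings if a prescribed one is illegal. By averaging, there is a feasible start from which it prevents progress with probability at least $3/4$. This is a contradiction. □

**LEMMA 3.2.** *Suppose that the mean loads are at most $1-h/2$, and that every edge is parked at a pair within $3h$ of the mean loads of its endpoints. Suppose also that OPT is at least a tenth of the largest weight. Then the mean value is at least $(1-3\epsilon)\mathrm{OPT}$.*

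PROOF. Refresh all edges in turn, $T$ times. The masses change by at most $2\tau^2H^{15}\le u$ in total. If the claim failed, this script would contradict Lemma 3.1. □

### 3.2 Loads act as prices

Call a level *$a$-cheap* if grade $a$ survives at some level within $h$ of it. Call it *$a$-dear* if grade $a$ falls at some level within $h$ of it. A level can be both, and neither property need be monotone in the level.

**LEMMA 3.3.** *Let $\theta,\theta'\ge1/2$ be levels, and let $a,b,k$ be grades with $|a-b|\le20$.*

*(a) If $\theta$ is $a$-cheap, $\theta'$ is $b$-cheap and $k\ge\frac{a+b}2+1$, then grade $k$ rises at $(\theta,\theta')$.*

*(b) If $\theta$ is $a$-dear, $\theta'$ is $b$-dear and $k\le\frac{a+b}2-1$, then grade $k$ falls at $(\theta,\theta')$.*

PROOF. (a) Suppose not. Take the prism over two vertices $v,v'$ joined by $\lfloor1/(2u)\rfloor$ edges of grade $k$. Give these edges a profile parked at $(\theta,\theta')$ with mass below $2u/3$. In each copy, their total mass is below $1/3$ and their total capacity is at least $1/2-u$.

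Since $\theta$ is $a$-cheap, grade $a$ has a profile of mass above $\tau/2$ parked at a level within $h$ of $\theta$. Add rungs with this profile at $v$ until its mean load is within $u$ of $\theta-h$. Do the same at $v'$ with $b$ and $\theta'$. This uses $O(1/\tau)$ edges.

The rungs at each of $v,v'$ have total mass above $1/7$. The masses remain a feasible solution if we remove $1/7$ from both sets of rungs and add $1/7$ to both copies of $vv'$. We have
$$q_a+q_b\le2q_ke^{-\kappa}\cosh(10\kappa)\le(2-\kappa)q_k,$$
so this exchange gains at least $\kappa q_k/7$. Also $(1-2u)q_k\le\mathrm{OPT}\le3q_k$. The mean value is thus at most $(1-\kappa/21)\mathrm{OPT}$, contradicting Lemma 3.2.

(b) Suppose not. Write $\theta-h=ih$ and $\theta'-h=i'h$. Take the prism over a bipartite graph with $i'$ left and $i$ right vertices. Join every left vertex to every right vertex by grade-$k$ edges parked at $(\theta,\theta')$, each of mass above $\tau/2$, with total mass in $(h-u,h]$.

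At every left vertex add $1/u$ rungs of grade $a$, parked with mass below $\tau$ at a level within $h$ of $\theta$. Do the same on the right with $b$ and $\theta'$. There are $O(H^{14})$ edges. The mean loads on the two sides are within $h^2$ of $\theta-h$ and $\theta'-h$.

Using only rungs shows that $\mathrm{OPT}\ge S:=i'q_a+iq_b$. We have $2q_k\le e^{-\kappa}(q_a+q_b)$ and $ii'h\le\min\{i,i'\}$. So the mean value is at most
$$2q_k\,ii'h+(\tau/u)S\le(e^{-\kappa}+\tau/u)S.$$
This again contradicts Lemma 3.2. □

**LEMMA 3.4.** *Each grade $k<K$ survives at some level. If $\lambda_k$ is the highest such level, then*
$$1-4\epsilon\le\lambda_0<\lambda_1<\dots<\lambda_{K-1}<1.$$

PROOF. An edge that reads $(1,1)$ never increases its size, since parallel edges might be making both endpoints exactly tight. Hence no grade rises at $1$. If grade $k<K$ survived at $1$, then grade $k+1$ would rise there by Lemma 3.3(a). So grade $k$ falls at $1$.

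Let $\phi$ be the lowest level at which grade $k$ falls. Join two vertices by $1/u$ grade-$k$ edges parked at $\phi$ with mass below $\tau$. If $\phi>0$, add grade-$k$ edges parked at $\phi-h$ with mass above $\tau/2$, until the mean load is within $u$ of $\phi-h$. Here $\mathrm{OPT}=q_k$, and the mean value is at most $(\phi+u)q_k$. Lemma 3.2 gives $\phi\ge1-3\epsilon-u$. Thus $\lambda_k\ge\phi-h\ge1-4\epsilon$.

Finally, for $1\le k<K$, every level $\theta\ge\lambda_k$ is $k$-dear. By Lemma 3.3(b), grade $k-1$ falls at all these levels. Hence $\lambda_{k-1}<\lambda_k$. □

**LEMMA 3.5.** *After subtracting a common integer from the names of all grades, there are levels $\lambda,\sigma,\gamma,\nu,\omega$ with*
$$1-4\epsilon\le\lambda<\sigma,\gamma\le\nu\le\omega<1,\qquad\omega-\lambda\le\Delta,$$
*such that the following hold, for either order of the endpoints.*

- **(P1)** *Grade 1 rises at $\lambda$.*
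- **(P2)** *Grade 1 falls at $(\sigma,\theta)$ for all $\theta\ge\lambda$.*
- **(P3)** *Grade 5 rises at every $\theta\in[\lambda,\sigma]$, and at $(\lambda,\theta)$ for every $\theta\in[\lambda,\gamma]$.*
- **(P4)** *Grade 5 falls at $\gamma$ and at every $\theta\ge\nu$.*
- **(P5)** *Grade 6 rises at $\nu$.*
- **(P6)** *Grade 6 falls at $(\theta,\theta')$ for all $\theta\ge\omega$ and $\theta'\ge\lambda$.*

PROOF. By Lemma 3.4, some $k$ satisfies $\lambda_{k+14}-\lambda_k\le4\epsilon/\lfloor(K-1)/14\rfloor\le\Delta$. Rename this grade $0$. Put $\lambda=\lambda_0$, $\nu=\lambda_5+h$ and $\omega=\lambda_{14}$. Let $\sigma$ and $\gamma$ be the lowest levels in $[\lambda,1]$ at which grades 4 and 5, respectively, fall.

The level $\lambda$ is $0$-cheap, so grades 1, 4 and 5 rise there. This gives (P1) and $\lambda<\sigma,\gamma\le\nu\le\omega$. Property (P4) holds by definition. The definitions also show the following.

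- All levels in $[\lambda,\sigma]$ are $4$-cheap. All levels in $[\lambda,\gamma]$ are $5$-cheap, and so is $\nu$.
- All levels $\ge\lambda$ are $0$-dear, $\sigma$ is $4$-dear, and all levels $\ge\omega$ are $14$-dear.

Lemma 3.3(a) now gives (P3) and (P5), and Lemma 3.3(b) gives (P2) and (P6). □

### 3.3 Steering the loads

We describe the two remaining scripts by *plans*. The edges are grouped into *bundles* of parallel edges of one grade, and each edge is designated *light* or *heavy*. In both plans, we check that the light edges have total mass at most $u$.

A plan gives each bundle a *target* for the total mass of its heavy edges. Initially each target is met to within $u$. The *target load* of a vertex is the sum of the targets of its bundles. Every endpoint reading is the highest level not exceeding the current target load.

Targets move in increments of at most $u$. After each increment, the bundles catch up as follows.

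- **Filling.** A target may increase if the grade rises at the current readings. While the heavy mass is below the target, park a light edge and declare it heavy. Its mass exceeds $u/3$.
- **Draining.** A target may decrease if the grade falls at the current readings. While the heavy mass is above the target, lower a heavy edge and declare it light. When the target reaches $0$, lower every edge of the bundle and declare it light.

We also need to move heavy edges to a new parking pair.

- **Re-parking.** Suppose a bundle is being filled at constant readings. Take a set of its heavy edges, each of mass above $u/3$, with total mass $X$. Until this set is used up, let each catch-up move park three light edges and one edge of the set. Such a move adds between $u/3$ and $4u$ to the heavy mass, and at most $3X/u$ such moves are needed. So the whole set is parked at the current readings once the target has grown by $12X+O(u)$.

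Under these operations and refreshing, each heavy mass stays within $6u$ of its target. In our plans a vertex meets at most $H/10$ bundles, so mean loads stay within $h^2$ of target loads. The target loads are at most $1-h$ initially and at most $1+\Delta$ throughout. Properties 1 and 2 of Lemma 3.1 therefore hold.

### 3.4 Small variables grow slowly

Call a grade-5 profile *ready* if it is the term $p_T$ of an orbit $p_0,p_1,\dots$ at $\gamma$ in which $p_0,\dots,p_T$ all have mass below $\tau$. By (P4), any grade-5 edge becomes ready if it is run at $\gamma$ for long enough.

**LEMMA 3.6 (SLOW GROWTH).** *Let $w_0,w_1,\dots$ be the masses along the orbit at $\lambda$ of a ready profile. Then $w_t\le h^7$ for all $t\le L$.*

PROOF. It suffices to show that, for all $t\le L$,
$$w_t\le h^8+12\Delta\sum_{i<t}w_i. \tag{2}$$
Induction then gives $w_t\le h^8(1+12\Delta)^t\le h^7$.

Suppose that (2) fails for some $t\le L$. Then $t\ge1$, since $w_0<\tau$. Put
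$$d=\nu-\lambda,\qquad J=\omega-\lambda+d,\qquad b=\lceil J/w_t\rceil,\qquad P=b(w_1+\dots+w_{t-1}).$$
We have $2d\le J\le2\Delta$ and $J\le bw_t\le J+u$. The failure of (2) gives $b\le H^8$ and $P\le bw_t/(12\Delta)\le1/4$.

*The instance.* Take the prism over a triangle with vertices $1,2,3$. Write $v^+$ and $v^-$ for the cyclic successor and predecessor of $v$. A *batch* is a set of $b$ rungs of grade 5. It has *age* $i$ if its profile results from the given ready profile $p_T$ by $i$ activations at $\lambda$. Each vertex $v$ has three bundles of rungs.

- The *pipeline* has target $P$. It holds one heavy batch of each age $1,\dots,t-1$. It also holds $T$ light *waiting* batches, initially with profile $p_0$.
- The *filler* has target $\lambda-d-P\ge0.6$. It consists of heavy grade-1 rungs parked at $\lambda$, which have mass above $u/3$ by (P1).
- The *spent* bundle $S_v$ has grade 5. It receives the batches that reach age $t$.

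Each side $vv^+$ carries a bundle $B_{vv^+}$ of $1/u$ edges of grade 6.

*The plan.* We perform $3T$ phases, at $v=1,2,3,1,\dots$. At the start of a phase at $v$, the pipeline at $v$ also holds a light batch of age $0$. Throughout the phase, $S_{v^+}$ has target $0$, $B_{v^+v^-}$ has target $d$, and $v^-$ has target load $\nu$. The other targets change as follows.

| | $S_v$ | $S_{v^-}$ | $B_{vv^+}$ | $B_{v^-v}$ | load of $v$ | load of $v^+$ |
|---|---|---|---|---|---|---|
| start | $0$ | $d$ | $d$ | $0$ | $\lambda$ | $\nu$ |
| after step 1 | $J$ | $d$ | $d$ | $0$ | $\omega+d$ | $\nu$ |
| after step 2 | $J$ | $d$ | $0$ | $0$ | $\omega$ | $\lambda$ |
| after step 3 | $2d$ | $d$ | $0$ | $0$ | $\nu$ | $\lambda$ |
| after step 4 | $d$ | $0$ | $0$ | $d$ | $\nu$ | $\lambda$ |

Before the first phase, we supply vertex 1 with a batch of age $0$. We meet each target $d$ with $d/u$ edges of size $u$. The other grade-6 edges are light and have size $0$.

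1. Refresh the filler at $v$. Then activate the batches of ages $0,\dots,t-1$ at $v$ simultaneously, once, at $\lambda$. All of them are now heavy. Move the batch of age $t$ to $S_v$, whose target becomes $J$. The heavy mass of the pipeline is again $P$.
2. Drain $B_{vv^+}$, as (P6) allows. Pause when the target load of $v^+$ equals $\gamma$, and activate each waiting rung at $v^+$ once. During this pause, also run the rungs of one waiting batch at $v^+$ until their profile is $p_T$. They form the next batch of age $0$.
3. Drain $S_v$ to $2d$, as (P4) allows.
4. Fill $B_{v^-v}$ while draining $S_v$ and $S_{v^-}$ at the same rate. The target loads of $v$ and $v^-$ stay at $\nu$, so (P4) and (P5) apply.

The result is the starting position for the phase at $v^+$. A waiting rung sees at most $T$ pauses, so its profile stays among $p_0,\dots,p_T$. There are at most $H^{10}$ edges, and each light edge has mass below $\tau$. Hence the light mass is at most $u$. Each phase uses $O(H^{10})$ instructions.

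*The contradiction.* Every edge is activated in each block of three phases. Fillers and batches of ages $0,\dots,t-1$ move in step 1, and waiting batches move in step 2. Every other bundle is drained to $0$ once per block. So the script completes $T$ rounds.

The grade-6 edges can saturate all six vertices, so $\mathrm{OPT}=3q_6$. The total mass is at most $3(1+\Delta)$, and the fillers hold at least $3/2$ of it. The mean value divided by OPT is therefore at most
$$1+\Delta-\tfrac12(1-e^{-5\kappa})\le1-2\epsilon.$$
This contradicts Lemma 3.1. □

### 3.5 Delaying the dynamics

**The instance.** Take $3M$ vertices, partitioned into triangles numbered $1,\dots,M$. Let $D=\lambda/(M-1)$, so that $D\ge90\Delta$.

- Any two vertices in different triangles are joined by a *ballast* bundle with target $D/3$. It consists of heavy grade-1 edges parked at $\lambda$, which have mass above $u/3$ by (P1).
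- Each side of each triangle carries a bundle of $2/u$ grade-5 edges, called *entrants*. Its target is $0$, and its edges are light and ready.

All target loads equal $\lambda$, and there are at most $11M/u\le H^4$ edges. The target of a side will never exceed $1/2$, and heavy entrants have mass above $u/3$. So no side runs out of light entrants.

**The invariant.** The plan has $E$ epochs. At the start of epoch $e$, the triangles $1,\dots,e-1$ are *closed* and the others are *open*. The following will hold.

- A closed triangle has target loads $\sigma$. All ballast touching it has been drained, and its heavy entrants are parked at $\sigma$.
- An open triangle has target loads $\lambda$, and each of its sides has target $(e-1)D/2$. Its heavy entrants are parked at $\lambda$, and its light entrants are ready.
- The ballast between open triangles has its original target and is parked at $\lambda$.

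Entrants that are still light when their triangle closes have never been heavy. We delete them from the instance once the whole script has been written. This affects no other instruction, because filling and draining are governed by heavy masses only.

Epoch $e$ has three stages.

**Stage 1: wait.** Repeat the following $L$ times. Refresh every heavy edge. Lower every drained ballast edge, as (P2) allows. Activate every light entrant of an open triangle once, at $\lambda$.

Each repetition activates every edge. By Lemma 3.6, the light entrants keep mass at most $h^7$. So the total light mass is at most $H^4h^7=u$.

**Stage 2: raise triangle $e$.** Fill its three sides at equal rates until its target loads are $\sigma$, as (P3) allows.

Now let $v$ be a vertex of a triangle $f>e$, with target load at least $\lambda$. To *release $z$ at $v$* is to drain each of the three ballast bundles between $v$ and triangle $e$ by $z/3$, while filling each side of triangle $e$ by $z/6$. This removes $z$ from the target load of $v$ and keeps triangle $e$ at $\sigma$. It is allowed by (P2) and (P3). Each such $v$ can release a total of $D$.

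**Stage 3: reset the later triangles.** Let $g=\gamma-\lambda\le\Delta$. Treat each triangle $f>e$ in turn, and call its vertices $v_1,v_2,v_3$. We reset the side $v_1v_2$ as follows.

1. Fill the sides $v_1v_3$ and $v_2v_3$ by $g$ each, while releasing $2g$ at $v_3$. The target load of $v_3$ stays at $\lambda$, and those of $v_1,v_2$ climb to $\gamma$. This is allowed by (P3).
2. Run each light entrant of $v_1v_2$ at $\gamma$ until it is ready.
3. Release $g$ at each of $v_1$ and $v_2$. All three target loads are again $\lambda$.

Reset the other two sides in the same way. Each vertex has now released $4g$, and each side has been filled by $2g$. On each side, the entrants made heavy during these resets have total mass at most $3\Delta$.

Next, release the remaining $D-4g$ at all three vertices, while filling each side by $(D-4g)/2$. The target loads stay at $\lambda$. Since
$$(D-4g)/2\ge43\Delta>12\cdot3\Delta+O(u),$$
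this fill can re-park at $\lambda$ all entrants made heavy during the resets. Each side of $f$ has gained $D/2$ in total, as the invariant requires.

It remains to close triangle $e$. After Stage 2, each of its sides has heavy mass at most $(e-1)D/2+\Delta/2+6u\le eD/2$. The releases in Stage 3 fill each side, at $\sigma$, by
$$(M-e)D/2\ge6.5\,eD>12\cdot eD/2+O(u),$$
where we used $e\le M/14$. So these fills can re-park all its heavy entrants at $\sigma$. All ballast touching triangle $e$ has now been drained, and the invariant holds for $e+1$.

**The contradiction.** The script has $O(TH^4)$ instructions and completes $EL=T$ rounds.

Every side has capacity at least $\lambda/2$, even after the deletions, because a closed side has heavy mass at least $\sigma/2-6u\ge\lambda/2$. Hence
$$\mathrm{OPT}\ge\tfrac{3M}2\lambda q_5\ge\tfrac{3M}2(1-4\epsilon)q_5.$$
The total mass is always at most $3M/2$. The ballast among the last $M-E$ triangles is never drained, and it has mass at least $3M/4$. So the mean value is at most
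$$\tfrac{3M}2q_5\Big(1-\tfrac12(1-e^{-4\kappa})\Big)\le\tfrac{3M}2q_5(1-\kappa)\le(1-2\epsilon)\mathrm{OPT}.$$
This contradicts Lemma 3.1 and proves Theorem 2.1. □

## 4. PROOF OF THEOREM 2.2

We use the potential of [4], together with their observation that a long interval in which the duals barely move certifies near-optimality. We save a factor by measuring progress against the remaining gap. Let
$$y_i=e^{\mu(A_ix-1)},\qquad g_j=\sum_iA_{ij}y_i,\qquad \Phi=\mathbb 1\cdot x-\frac{\mathbb 1\cdot y}{\mu}.$$
Lemmas 4.1–4.3 apply both to Figure 2 and to the original rule.

### 4.1 Preliminaries

Let $s_j$ be the change in $x_j$ in one step. If $x$ is feasible, then $A_iz\le2$ for every row $i$.

**LEMMA 4.1.** *If $s_j\ne0$, then $s_j$ has the sign of $1-g_j$, and*
$$\rho_j:=\frac{|1-g_j|}{\max\{1,g_j\}}\ge\frac\alpha2,\qquad |s_j|\le\frac{\rho_jz_j}{5\mu}. \tag{3}$$
*Moreover, $x$ stays feasible.*

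PROOF. The bound on $\eta$ gives $e^{-\alpha/4}\le\tilde g_j/g_j\le e^{\alpha/4}$.

Suppose $x_j$ increases. Then $g_j\le\tilde g_j+\alpha/2$, so $1-g_j\ge(1-\tilde g_j)/2\ge\alpha/2$. Both rules have $s_j\le(1-\tilde g_j)z_j/(10\mu)$, since the original rule has $s_j\le\beta z_j$. This gives (3).

Suppose $x_j$ decreases. Then $1/g_j\le e^{\alpha/4}/(1+\alpha)\le1-\alpha/2$ and $|s_j|=\beta x_j$. This also gives (3).

For feasibility, consider an increasing agent with $A_{ij}\ne0$. Since $A_{ij}\ge1$, we have $1-g_j\le1-y_i\le\mu(1-A_ix)$. By (3), the load of row $i$ grows by at most $\frac15(1-A_ix)A_iz\le1-A_ix$. □

### 4.2 The potential

**LEMMA 4.2.** *Suppose a step changes $\Phi,y$ to $\Phi',y'$. Then*
$$\Phi'-\Phi\ge\frac12\sum_j|1-g_j||s_j|\qquad\text{and}\qquad\sum_i|y_i'-y_i|\le\frac{\Phi'-\Phi}\beta.$$

PROOF. By (3), $|\mu A_is|\le2/5$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
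$$\Phi'-\Phi\ge\sum_j(1-g_j)s_j-\mu\sum_iy_i(A_is)^2.$$
As in [8], we apply Cauchy–Schwarz, which gives $(A_is)^2\le2\sum_jA_{ij}s_j^2/z_j$. By (3), the subtracted term is therefore at most
$$2\mu\sum_jg_js_j^2/z_j\le\tfrac25\sum_j|1-g_j||s_j|.$$
This proves the first claim. For the second,
$$\sum_i|y_i'-y_i|\le2\mu\sum_jg_j|s_j|\le\frac{4\mu}\alpha\sum_j|1-g_j||s_j|\le\frac{8\mu}\alpha(\Phi'-\Phi).\qquad\square$$

**LEMMA 4.3.** *Consider an interval in which every agent is activated. Let $\Phi$ be the potential at its start, and let $\Gamma$ be the gain in potential over the interval. Let $\bar y_i$ be the maximum of $y_i$ over the interval. Then*
$$\mathbb 1\cdot\bar y\le\Phi+6\epsilon\,\mathrm{OPT}+5\Gamma/\beta.$$

PROOF. Let $x,y$ be the vectors at the start, and let $\underline y_i$ be the minimum of $y_i$ over the interval.

Consider the first activation of agent $j$, at which its variable still equals $x_j$. If $\tilde g_j<1+\alpha$, then $g_j\le1+\epsilon$ at that moment. Otherwise the activation contributes $\frac12\beta x_j(g_j-1)$ to the first bound in Lemma 4.2. In both cases $g_j\ge\sum_iA_{ij}\underline y_i$. Summing over $j$ gives
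$$\underline y^\top Ax\le(1+\epsilon)\,\mathbb 1\cdot x+2\Gamma/\beta.$$

The rows with $A_ix<1-\epsilon$ contribute at most $me^{-\mu\epsilon}=\epsilon/W\le\epsilon\,\mathrm{OPT}$ to $\mathbb 1\cdot\underline y$. The other rows contribute at most $\underline y^\top Ax/(1-\epsilon)$. By Lemma 4.2, $\mathbb 1\cdot\bar y\le\mathbb 1\cdot\underline y+\Gamma/\beta$. Together these give
$$\mathbb 1\cdot\bar y\le\mathbb 1\cdot x+4\epsilon\,\mathrm{OPT}+4\Gamma/\beta. \tag{4}$$

In particular, $\mathbb 1\cdot y\le2\,\mathrm{OPT}+4\Gamma/\beta$. Since $1/\mu\le\epsilon$, it follows that $\mathbb 1\cdot x\le\Phi+2\epsilon\,\mathrm{OPT}+\Gamma/\beta$. Substituting this into (4) proves the lemma. □

### 4.3 Convergence of the dynamics

Define the gap $G=1-\Phi/\mathrm{OPT}$. It never increases. It is initially at most $1+mW$, since $\Phi\ge-m$ and $\mathrm{OPT}\ge1/W$.

While $G\ge4$, Lemma 4.3 and $\mathbb 1\cdot\bar y\ge0$ show that each round reduces $G$ by at least $\frac\beta5(G-2)\ge\beta G/10$. So $G\le4$ after $O(\ln(mW/\epsilon)/\beta)=O(\mu^2)$ rounds.

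Now fix $p\in[2\epsilon,1/4]$, and consider the algorithm in Figure 2. An activation with $\tilde g_j\le1-p$ multiplies $z_j$ by at least $1+p/(10\mu)$. By feasibility, $z_j$ can vary by a factor of at most $n+1$. So there is an $\ell_p=O(\mu\ln n/p)$ such that, in any $\ell_p$ consecutive rounds, every agent sees $\tilde g_j>1-p$ at least once. At that moment $g_j\ge1-2p$.

Over such an interval, $A^\top\bar y\ge(1-2p)\mathbb 1$. Weak duality gives $\mathbb 1\cdot\bar y\ge(1-2p)\mathrm{OPT}$. If $G\ge8p$ at the start of the interval, then by Lemma 4.3 the interval reduces $G$ by at least
$$\tfrac\beta5(G-2p-6\epsilon)\ge\tfrac35\beta p.$$
Hence $O(\ell_p/\beta)$ rounds take the gap from at most $16p$ to at most $8p$.

Apply this for $p=1/4,1/8,\dots$ as long as $p\ge2\epsilon$. The total number of rounds is
$$\sum_pO\Big(\frac{\mu\ln n}{\beta p}\Big)=O\Big(\frac{\mu^2\ln n}{\epsilon^2}\Big).$$
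From then on $G\le32\epsilon$, and so $\mathbb 1\cdot x\ge\Phi\ge(1-32\epsilon)\mathrm{OPT}$.

Under the original rule, one increase brings $x_j$ to at least $\beta/(nW)$, and each further increase multiplies it by $1+\beta$. We may therefore take $\ell_p=O(\ln(nW\mu)/\beta)$ for each of the $O(\ln(1/\epsilon))$ values of $p$. This gives the second bound. □

## 5. CONCLUSIONS

In the range of Corollary 2.3, safe self-stabilizing packing by anonymous agents with imprecise readings takes $\Theta(\ln^3n/\epsilon^4)$ asynchronous rounds. Up to lower-order factors, the bound of Awerbuch and Khandekar can be improved there by one factor of $\ln n/\epsilon$ and no further.

Our lower bound does not cover exact readings, agents with built-in names, or schedules with bounded relative speeds. It would be interesting to know how the optimal time grows with the ratio between the fastest and the slowest agent. The proof also uses private rows to keep every agent small, and covering LPs have no such rows. Does the same bound hold for covering?
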